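# A short proof of Kato's theorem on the degrees of freedom in shrinkage estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider least squares under a closed convex constraint in the normal linear model with a design of full column rank. When the boundary of the constraint region is piecewise smooth, Kato's theorem gives an unbiased estimator of the degrees of freedom in terms of curvatures. We prove this theorem by applying the chain rule to the normal equations, at the points where Stein's identity already provides derivatives. The proof uses no tubal coordinates, no inverse or implicit function theorem, and no preliminary nondegeneracy lemma. It also shows that Kato's hypothesis can be weakened: it suffices that the boundary be covered by countably many $C^2$-submanifolds lying in the region.

*Keywords:* degrees of freedom, group Lasso, metric projection, normal equations, second fundamental form, Stein's lemma.

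*Running title:* A short proof of Kato's theorem

## 1 Introduction

Many shrinkage methods, including the Lasso and the group Lasso, fit a regression by least squares over a convex region. To compare such fits by a criterion of $C_p$ type, one needs to estimate their degrees of freedom.

Throughout, the model is

$$y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n), \tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix of rank $p$. Put $V=X'X$, $\langle u,v\rangle=u'Vv$ and $\|u\|^2=\langle u,u\rangle$. Let $K\subset\mathbb R^p$ be nonempty, closed and convex, and let $f(x)$ be the point of $K$ nearest to $x$ in this norm. With $\hat\beta^\circ=V^{-1}X'y$, the least squares estimator over $K$ is $\hat\beta_K=f(\hat\beta^\circ)$, and the fit is $\hat\mu_K=X\hat\beta_K$.

Kato [6, Theorem 3.1] proved that, if $\partial K$ is piecewise smooth, the degrees of freedom of $\hat\mu_K$ is estimated without bias by a sum $\sum_a(1+\kappa_a)^{-1}$. The $\kappa_a$ measure the curvature of the piece of $\partial K$ containing $\hat\beta_K$. This extended the result of Meyer and Woodroofe [9] on polyhedral cones.

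Kato's proof, which builds on Kuriki and Takemura [7], has three stages. A second order argument shows that a curvature matrix is nonsingular. The inverse function theorem is then applied on a normal bundle, and the local inverse is identified with $x\mapsto(f(x),x-f(x))$. Finally, the Jacobian of $f$ is computed with a moving normal frame and a block inversion.

The closest other arguments are the following. Hansen and Sokol [4, Theorem 3] obtain the same trace formula for smoothly parametrized sets by implicit differentiation. Noferini and Poloni [10, Theorem 1.9] give a short derivation for the projection onto a submanifold, using the implicit function theorem. Both statements assume the nonsingularity. Related formulas are in Haraux [5] and Leobacher and Steinicke [8].

When there are several pieces, one must also deal with the points at which $f$ passes from one piece to another. Kato assumes that they form a null set. Šilhavý [11] proves this under a continuity assumption. Vaiter et al. [13] prove the corresponding fact for partly smooth regularizers under an o-minimality assumption.

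Our proof keeps only the differentiation of the normal equations. Since $f$ is Lipschitz, its partial derivatives exist almost everywhere, and it remains only to identify them. The differentiated equations do so, and they also force the required nonsingularity. Moreover, a derivative that is known to exist can be computed along a single sequence. For this reason the transition points need not form a null set.

The individual tools are familiar. Differentiating normal equations is classical, and Bellec and Shen [1], among others, obtain derivatives of estimators from a Lipschitz bound. The principle that Lipschitz functions which agree on a set have the same derivatives almost everywhere on it is in Evans and Gariepy [3, Section 3.1]. The contribution here is to combine these ideas so that the first two stages of Kato's proof, the normal frame and the null set hypothesis all become unnecessary.

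Section 2 proves the form of Stein's identity that we need. Section 3.1 gives the divergence formula, and Section 3.2 deduces Kato's theorem and its extension. The whole proof of Kato's theorem consists of Lemma 2.1, Lemma 3.1 and the paragraph following Theorem 3.1. Examples are given in Section 4, and Section 5 concludes.

## 2 Unbiased estimation of the prediction risk

The *degrees of freedom* of the fit is

$$df(\hat\mu_K)=\sigma^{-2}\sum_{i=1}^n\operatorname{cov}(\hat\mu_{K,i},y_i).$$

If $y^{new}$ is an independent copy of $y$ and $\|\cdot\|_2$ is the Euclidean norm, then

$$E\|y^{new}-\hat\mu_K\|_2^2=E\|y-\hat\mu_K\|_2^2+2\sigma^2df(\hat\mu_K);$$

see Efron [2]. For known $\sigma^2$, an unbiased estimator of $df(\hat\mu_K)$ therefore gives one of the prediction risk.

The next lemma is the identity of Stein [12] in our setting. We include the standard proof. Write $\operatorname{div}f=\sum_j\partial f_j/\partial x_j$.

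**Lemma 2.1.** *The map $f$ is Lipschitz, its partial derivatives exist almost everywhere, and*

$$df(\hat\mu_K)=E[\operatorname{div}f(\hat\beta^\circ)].$$

*Proof.* For $w\in K$, the function $\tau\mapsto\|x-f(x)-\tau(w-f(x))\|^2$ on $[0,1]$ is smallest at $0$. Hence

$$\langle x-f(x),\,w-f(x)\rangle\le0. \tag{2.1}$$

Take $w=f(z)$ and add the same inequality with $x$ and $z$ interchanged. This gives $\|f(x)-f(z)\|^2\le\langle x-z,f(x)-f(z)\rangle$, so $\|f(x)-f(z)\|\le\|x-z\|$. Thus $f$ is absolutely continuous on every line. Its partial derivatives exist almost everywhere by Fubini's theorem, and they are bounded.

The density $\phi$ of $\hat\beta^\circ\sim N_p(\beta,\sigma^2V^{-1})$ satisfies $\nabla\phi(x)=-\sigma^{-2}V(x-\beta)\phi(x)$. Since $X'\epsilon=V(\hat\beta^\circ-\beta)$,

$$df(\hat\mu_K)=\sigma^{-2}E[f(\hat\beta^\circ)'X'\epsilon]=-\sum_{j=1}^p\int f_j\frac{\partial\phi}{\partial x_j}\,dx=\int(\operatorname{div}f)\,\phi\,dx.$$

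The last step is integration by parts in $x_j$. The boundary terms vanish because $f$ grows at most linearly. □

## 3 Main results

### 3.1 Divergence formula

Let $M\subset K$ be a $d$-dimensional $C^2$-submanifold of $\mathbb R^p$. Around any point of $M$, local coordinates are given by open sets $U\subset\mathbb R^p$, $\Theta\subset\mathbb R^d$ and $C^2$-maps $\psi:U\to\Theta$, $s:\Theta\to M$. They satisfy $s(\psi(w))=w$ for $w\in M\cap U$, and the vectors $b_a=\partial s/\partial\theta^a$, $a=1,\dots,d$, are linearly independent.

For $x$ with $f(x)\in M$, take coordinates around $f(x)$ and define, at $\theta=\psi(f(x))$,

$$B=[b_1\cdots b_d],\qquad G=B'VB,\qquad H=-\left(\Big\langle x-f(x),\frac{\partial^2s}{\partial\theta^a\partial\theta^b}\Big\rangle\right)_{1\le a,b\le d}.$$

These are the matrices used in [6]. The first fundamental form $G$ is positive definite, and $H$ is the second fundamental form in the direction $f(x)-x$. Let $\kappa_1,\dots,\kappa_d$ be the roots of $\det(H-\kappa G)=0$, and put

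$$\Delta_M(x)=\sum_{a=1}^d\frac1{1+\kappa_a}. \tag{3.1}$$

For $d=0$ the sum is zero.

Let $e_1,\dots,e_p$ be the standard basis. We call $x\in A\subset\mathbb R^p$ an *axial point* of $A$ if, for each $j$, there are nonzero numbers $\tau_k\to0$ with $x+\tau_ke_j\in A$. Interior points are axial, and they are the only ones needed for Kato's theorem.

**Lemma 3.1.** *Let $M\subset K$ be a $C^2$-submanifold, and let $x$ be an axial point of $A=f^{-1}(M)$ at which the partial derivatives of $f$ exist. Then $G+H$ is nonsingular and*

$$\operatorname{div}f(x)=\Delta_M(x).$$

*Proof.* If $d=0$, then $f$ is constant on $A$ near $x$, and both sides vanish. Let $d\ge1$, and put $\theta(z)=\psi(f(z))$ for all $z$ near $x$. Let $J$ and $T$ be the matrices of partial derivatives of $f$ and $\theta$ at $x$.

If $z\in A$ is near $x$, then $\theta(z)$ minimizes $\|z-s(\cdot)\|^2$ over $\Theta$, because $M\subset K$. Hence

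$$f(z)=s(\theta(z)),\qquad \langle z-f(z),\,b_a(\theta(z))\rangle=0,\quad a=1,\dots,d. \tag{3.2}$$

By the chain rule, every function in (3.2) has partial derivatives at $x$. As $x$ is axial, they can be computed along sequences in $A$. We may therefore differentiate (3.2), and obtain

$$J=BT,\qquad B'V(I_p-J)=HT.$$

Substituting the first equation into the second gives

$$(G+H)\,T=B'V. \tag{3.3}$$

Multiplying on the right by $B$ gives $(G+H)\,TB=G$. Since $G$ is nonsingular, so is $G+H$, and

$$\operatorname{tr}J=\operatorname{tr}(TB)=\operatorname{tr}\{(G+H)^{-1}G\}=\operatorname{tr}\{(I_d+G^{-1}H)^{-1}\}=\Delta_M(x).\qquad\square$$

The proofs of unbiasedness below do not depend on the next two remarks.

**Remark 3.1.** The sum (3.1) is well defined at every $x\in A$. Indeed, by (2.1), the function $\theta\mapsto\langle x-f(x),s(\theta)\rangle$ has a maximum at $\psi(f(x))$, where its Hessian is $-H$. So all $\kappa_a\ge0$; this is the argument of [6, Lemma A.1]. Under a change of coordinates, a Hessian at a critical point transforms by the same congruence as $G$. Hence the $\kappa_a$ do not depend on the coordinates.

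**Remark 3.2.** The pointwise form of Kato's divergence formula also follows. By (3.3),

$$J=B(G+H)^{-1}B'V \tag{3.4}$$

almost everywhere in the interior of $A$. Call the right side $\Phi(x)$. It is continuous there by Remark 3.1. In an open cube contained in $A$, absolute continuity gives

$$f(x+\tau e_j)-f(x)=\int_0^\tau\Phi(x+re_j)e_j\,dr$$

on almost every line parallel to $e_j$, and continuity extends this to every such line. So $f$ is $C^1$, and (3.4) holds, throughout the interior of $A$.

### 3.2 Degrees of freedom

For $w\in\partial K$, let $N(K,w)=\{z-w: f(z)=w\}$ be the normal cone. For $m=1,\dots,p$, put

$$D_m=\{w\in\partial K:\dim N(K,w)=m\},\qquad E_m=\{x\notin K: f(x)\in D_m\}.$$

If $x\notin K$, then $f(x)\in\partial K$ and $x-f(x)$ is a nonzero element of $N(K,f(x))$. Thus $E_0=K,E_1,\dots,E_p$ partition $\mathbb R^p$. Write $E_m^\circ$ for the interior of $E_m$. Kato's condition of piecewise smoothness is the following.

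**Assumption 3.1.** *For $m=1,\dots,p$, the set $D_m$ is a $C^2$-submanifold of dimension $p-m$ (possibly empty) with finitely many connected components, and $E_m\setminus E_m^\circ$ is a Lebesgue null set.*

For $x\in E_m$ with $m\ge1$, let $\kappa_{m,a}(x)$ be the roots appearing in (3.1) for $M=D_m$. Put $\kappa_{0,a}=0$.

**Theorem 3.1** (Kato [6]). *In the model (1.1), let $K$ be a nonempty closed convex set for which Assumption 3.1 holds. Then*

$$\widehat{df}(\hat\mu_K)=\sum_{m=0}^p\sum_{a=1}^{p-m}\frac{I(\hat\beta^\circ\in E_m)}{1+\kappa_{m,a}(\hat\beta^\circ)} \tag{3.5}$$

*has expectation $df(\hat\mu_K)$, where $I(\cdot)$ denotes the indicator.*

*Proof.* The boundary of a convex set is null. So almost every $x$ lies in some $E_m^\circ$, $0\le m\le p$, and is a point at which the partial derivatives of $f$ exist. If $m=0$, then $f$ is the identity near $x$ and $\operatorname{div}f(x)=p$. If $m\ge1$, then Lemma 3.1 applies with $M=D_m$. Hence (3.5) equals $\operatorname{div}f(\hat\beta^\circ)$ almost surely, and Lemma 2.1 finishes the proof. □

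One elementary observation now removes most of Assumption 3.1.

**Lemma 3.2.** *Almost every point of a $\sigma$-compact set $A\subset\mathbb R^p$ is axial.*

*Proof.* Let $L_{jk}=\{\tau e_j:0<|\tau|<1/k\}$. Every point of $A$ that is not axial lies in one of the countably many sets $A\setminus(A+L_{jk})$. Such a set is Borel, because $A+L_{jk}$ is $\sigma$-compact. On any line parallel to $e_j$, its points are at Euclidean distance at least $1/k$ from each other. It is therefore null by Fubini's theorem. □

**Theorem 3.2.** *In the model (1.1), let $K$ be a nonempty closed convex set. Suppose that $\partial K$ is covered by countably many $C^2$-submanifolds $M_1,M_2,\ldots\subset K$, of any dimensions. For each $x\notin K$, choose an index $i(x)$ with $f(x)\in M_{i(x)}$, and put*

$$\Delta(x)=\begin{cases}\Delta_{M_{i(x)}}(x)&\text{if }x\notin K,\\ p&\text{if }x\in K.\end{cases}$$

*Then $\Delta=\operatorname{div}f$ almost everywhere, whatever the choice of indices, and $\Delta(\hat\beta^\circ)$ has expectation $df(\hat\mu_K)$.*

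*Proof.* Each $M_i$ is $\sigma$-compact. So $f^{-1}(M_i)$ is a countable union of closed sets, and is $\sigma$-compact too. By Lemmas 3.1 and 3.2, $\operatorname{div}f=\Delta_{M_i}$ almost everywhere on $f^{-1}(M_i)$. On $K$ the map $f$ is the identity, so Lemma 3.2 gives $\operatorname{div}f=p$ almost everywhere on $K$. Discard these countably many null sets and apply Lemma 2.1. □

Taking the manifolds to be $D_1,\dots,D_p$, we see that Theorem 3.1 holds without the conditions on $E_m\setminus E_m^\circ$ and on the number of components.

## 4 Examples

To apply Theorem 3.2, one only has to cover $\partial K$ by smooth pieces. The estimator equals $p$ when $\hat\beta^\circ\in K$, so we suppose below that $\hat\beta^\circ\notin K$.

### 4.1 Lasso and fused Lasso

If $K$ is a polyhedron, take the relative interiors of its faces, with affine coordinates. Then $H=0$, and the estimator is the dimension of the smallest face containing $\hat\beta_K$, as in [6]. This covers the Lasso and the fused Lasso. For the Lasso region $\sum_j|\beta_j|\le t$ with $t>0$, it is the number of nonzero coefficients minus one.

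### 4.2 Group Lasso and $\ell_q$ constraints

Split $w\in\mathbb R^p$ into groups $w_{[k]}$ of sizes $p_k$, and let

$$K=\{w:g(w)\le t\},\qquad g(w)=\sum_k(w_{[k]}'\Gamma_kw_{[k]})^{q/2},$$

where $t>0$, $q\ge1$, and each $\Gamma_k$ is symmetric positive definite. The group Lasso is the case $q=1$.

Partition $\partial K$ according to which groups are nonzero. Each part is a smooth hypersurface in the coordinate subspace of its nonzero groups, since $g$ is smooth there and $w'\nabla g(w)=qt\ne0$.

Let $S$ be the set of coordinates in the nonzero groups of $\hat\beta_K$. Let $u$ and $Q$ be the gradient and Hessian of $g$ at $\hat\beta_K$ in these coordinates, and let $V_S$ be the corresponding principal submatrix of $V$. Delete the rows of $B$ outside $S$, which are zero. The columns of $B$ then span $\{v:u'v=0\}$. So (3.2) says that $(V(\hat\beta^\circ-\hat\beta_K))_S=\lambda u$, where

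$$\lambda=\langle\hat\beta^\circ-\hat\beta_K,\hat\beta_K\rangle/(qt).$$

Taking $w=0$ in (2.1) shows that $\lambda\ge0$.

Differentiating $g(s(\theta))=t$ twice gives $H=\lambda B'QB$. Thus $G+H=B'WB$ with $W=V_S+\lambda Q$, which is positive definite because $g$ is convex. Moreover,

$$B(B'WB)^{-1}B'=W^{-1}-\frac{W^{-1}uu'W^{-1}}{u'W^{-1}u}.$$

Indeed, both sides send $WB$ to $B$ and $u$ to $0$, and the columns of $WB$ together with $u$ form a basis. Multiplying by $V_S$ and taking traces, we obtain

$$\Delta(\hat\beta^\circ)=\operatorname{tr}(W^{-1}V_S)-\frac{u'W^{-1}V_SW^{-1}u}{u'W^{-1}u}. \tag{4.1}$$

By Theorem 3.2, this gives an unbiased estimator for every design of rank $p$. The closed form for the group Lasso in [6] assumes $X'X=I_p$. A formula of the same shape as (4.1) appears in [4, Theorem 4] for nonlinear least squares under an $\ell_1$ constraint, and the penalized group Lasso is treated in [13].

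**Remark 4.1.** Theorem 3.2 applies to strictly more sets than Theorem 3.1. Take $g(w)=\sum_j|w_j|^q$ with $1<q<2$ and $p\ge2$. The boundary is $C^1$, so $D_1=\partial K$. Near $t^{1/q}e_1$ it is the graph of $w_1=(t-\sum_{j\ge2}|w_j|^q)^{1/q}$, which is not $C^2$. Assumption 3.1 therefore fails, while (4.1) applies.

## 5 Concluding remarks

Kato's theorem follows from Stein's identity and the matrix equation (3.3). In Lemma 3.1, convexity plays no part beyond making $f$ a well defined continuous map. Its main role is the Lipschitz bound, which supplies the derivatives and justifies the integration by parts. For nonconvex sets the integration by parts can fail, and the resulting bias is described in [4]. We have not treated convex sets whose boundaries admit no cover of the kind required in Theorem 3.2.
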